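\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Nonconvex Proximal Aggregated Gradient Method\\ with Near-Optimal Complexity under Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the sum of $N$ nonconvex functions, mean-square smooth with constant $L$, and a closed convex function. As in the proximal incremental aggregated gradient (PIAG) method, each report supplies one component gradient at one point, and the method does not choose which component reports. We assume that reports follow independent Poisson clocks of rate one, and we change only the way they are aggregated.

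When gradients are evaluated at the current iterate, our method finds an $\varepsilon$-stationary point with $O(N\log N+\sqrt N\log^{3/2}\!N\cdot L\Delta/\varepsilon^2)$ reports, where $\Delta$ is the initial gap. This improves the factor $N^{2/3}$ of SAGA and is optimal up to logarithms. When each worker uses the iterate received at its previous report, the method takes time $O(\log N+N^{-1/3}L\Delta/\varepsilon^2)$. We prove that, for $\varepsilon^2\le L\Delta$ and in high dimension, this time is optimal up to a constant among randomized first-order methods that cannot cancel running jobs. Under a global Polyak--{\L}ojasiewicz condition, the method converges linearly with the same dependence on $N$.
\end{abstract}

\section{Introduction}

Large-scale learning and distributed estimation lead to the model
\begin{equation}\label{model}
\min_{x\in\R^d}F(x):=\sum_{i=1}^N f_i(x)+h(x),
\end{equation}
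where the $f_i$ are smooth but possibly nonconvex and $h$ is convex. A step of forward-backward splitting (FBS) needs all $N$ component gradients. The proximal incremental aggregated gradient (PIAG) method reuses old ones:
\[
g_k=\sum_{i=1}^N\nabla f_i(x_{k-\tau_k^i}),\qquad x_{k+1}=\prox_{\alpha h}(x_k-\alpha g_k).
\]
It accepts components in whatever order they report, and each report is one gradient at one point. In the \emph{incremental protocol}, that point is the current iterate. In the \emph{parameter-server protocol}, it is the iterate that the worker received at its previous report.

To compare methods, suppose that each $f_i$ is $(L/N)$-smooth and that $F(x_0)-\inf F\le\Delta$. FBS finds an $\varepsilon$-stationary point with $O(NL\Delta/\varepsilon^2)$ component gradients. We ask how far the factor $N$ can be lowered using only the reports available to PIAG.

One line of work treats the delays as arbitrary. Aggregated gradients go back to \cite{blatt}, and linear rates for strongly convex PIAG appear in \cite{aytekin,vanli}. Peng, Zhang and Zhang \cite{pzz} proved linear convergence for nonconvex problems with bounded delays, under an error bound and separation of stationary values. They left the tight rate open. Later analyses \cite{sun,wu} allow stepsizes of order $1/(L(\tau+1))$ for delays at most $\tau$. With one refresh per iteration we have $\tau\ge N-1$, so these guarantees do not improve on FBS.

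A second line of work uses random order. SAG \cite{sag} and SAGA \cite{saga} follow the incremental protocol, and nonconvex SAGA attains the factor $N^{2/3}$ \cite{reddi1,reddi2}. To our knowledge this is the best previous bound in that protocol. SPIDER, SNVRG and PAGE \cite{spider,snvrg,page} attain $\sqrt N$, up to logarithms for SNVRG, and this factor is optimal \cite{ptj}. However, they evaluate the sampled component at two or more points, a stronger form of access that is made explicit in \cite{arjevani}. For the parameter server, Glasgow and Wootters \cite{gw} exploit stochastic delays on strongly convex problems. The optimal nonconvex time bounds of \cite{freya} concern workers that can all access every component.

\paragraph{Main contribution.}
We assume that reports follow independent Poisson clocks of rate one, so that successive indices are independent and uniform.
First, we give an aggregation rule whose factor is $\sqrt N\log^{3/2}N$ in the incremental protocol and $N^{2/3}$ in the parameter-server protocol, with an additive cost $O(N\log N)$ (Theorem~\ref{upper}(i)). Thus two-point evaluations are not needed to reach $\sqrt N$ up to logarithms.
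Second, we prove linear convergence with the same factors under a global Polyak--{\L}ojasiewicz condition (Theorem~\ref{upper}(ii)).
Third, we show that the optimal running time of a parameter server with exponential, uncancellable jobs is
\[
\Theta\bigl(\log N+N^{-1/3}L\Delta/\varepsilon^2\bigr)
\]
for $\varepsilon^2\le L\Delta$, when the dimension is unrestricted (Theorem~\ref{lower}).

The method relies on coincidences. Some components happen to report at both of two given iterates, and they yield an unbiased estimate of the change in the gradient. A stored gradient is left unused until its partner arrives, which keeps the iterates independent of the sample. Recursive gradient differences are due to \cite{sarah,spider}, and nested or tree-shaped versions appear in \cite{snvrg,asi,arora}. What is new here is that the pairs are obtained from single, uncontrolled reports. The lower bound uses the random rotation and clipping of \cite{carmon}, together with a new family of masks that a worker must compute twice to remove.

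Section 2 fixes the setting. Section 3 analyzes the method, Section 4 proves the lower bound, and Section 5 discusses the limits of the results.

\section{Notations \& Assumptions}

We use the Euclidean norm and write $f=\sum_i f_i$, $F^*=\inf F$ and $\partial F=\nabla f+\partial h$. The proximal map is $\prox_{\alpha h}(y)=\arg\min_x\{h(x)+\|x-y\|^2/(2\alpha)\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. A point $x$ is $\varepsilon$-stationary if $\dist(0,\partial F(x))\le\varepsilon$. For an integer $k\ge1$, let $\nu(k)$ be the exponent of the largest power of two dividing $k$, and put $k^-=k-2^{\nu(k)}$. Throughout, $N\ge2$, and $c,C>0$ denote absolute constants that may change from line to line.

\begin{enumerate}
\item[A0.] $x_0\in\dom h$, $F^*>-\infty$ and $F(x_0)-F^*\le\Delta$.
\item[A1.] The $f_i$ are differentiable, and for all $x,y$,
\[
N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2.
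\]
\item[A2.] $h$ is proper, closed and convex.
\item[A3.] Each component has an independent Poisson clock of rate one. A master holds the current iterate. When clock $i$ rings, the master learns $i$ and one gradient, according to one of two protocols.
\begin{enumerate}
\item[(I)] It receives $\nabla f_i$ at the current iterate.
\item[(II)] It receives $\nabla f_i$ at the point sent to worker $i$ at its previous ring, or at $x_0$ for the first ring. The worker is then sent the current iterate.
\end{enumerate}
\end{enumerate}
A1 holds if each $f_i$ is $(L/N)$-smooth, and it implies that $f$ is $L$-smooth. We assume no bound on the variance of the component gradients.

Under A3, the expected number of reports up to a stopping time is $N$ times its mean. In protocol (I) the clocks are only bookkeeping: given independent uniform indices, the master can generate the ring times itself.

The next assumption is used only for linear convergence. It is the global form of the inequality that Li and Pong \cite{lipong} derive locally from the error bound and separation conditions used in \cite{pzz}.
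\begin{enumerate}
\item[A4.] There is $\mu>0$ with $\dist(0,\partial F(x))^2\ge2\mu(F(x)-F^*)$ for all $x\in\dom h$.
\end{enumerate}

\section{Convergence Analysis}

We first describe the method, which we call \emph{paired PIAG}. Put
\[
\theta=N^{-1/2}(\ln N)^{3/2}\ \text{ in protocol (I)},\qquad \theta=N^{-1/3}\ \text{ in protocol (II)}.
\]
Let $n=2^J$ be the least power of two with $n\ge\max\{2,(\ln N)/\theta\}$. For $0\le j<J$, define waiting times $w_j$ and probabilities $q_j$ by
\begin{align*}
\text{(I)}&& w_j&=2^j\sqrt{5J/N}, & q_j&=(1-e^{-w_j})^2,\\
\text{(II)}&& w_j&=7\cdot2^{3j/4}N^{-1/3}, & q_j&=(1-e^{-w_j})\bigl(1-(1+w_j)e^{-w_j}\bigr).
\end{align*}
The stepsize is $\alpha=1/(2L)$.

An epoch starts from a point $x_0$. The master keeps $x_0$ current until every clock has rung once in protocol (I), or twice in protocol (II). It then knows $g_0=\nabla f(x_0)$. For $k=0,\dots,n-1$ it performs three steps.
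\begin{enumerate}
\item If $k\ge1$, keep $x_k$ current during an interval $I_k$ of length $w_{\nu(k)}$. Let $A_k$ be the set of components that rang in the earlier interval $I_k'$ of Step 2 and that ring in $I_k$ at least once (protocol (I)) or at least twice (protocol (II)). Set
\begin{equation}\label{est}
g_k=g_{k^-}+\frac1{q_{\nu(k)}}\sum_{i\in A_k}\bigl(\nabla f_i(x_k)-\nabla f_i(x_{k^-})\bigr).
\end{equation}
\item For each $l\in\{1,\dots,n-1\}$ with $l^-=k$, keep $x_k$ current during a further interval $I_l'$ of length $w_{\nu(l)}$. The gradients at $x_k$ produced by rings in $I'_l$ are stored for use in $g_l$ only.
\item Set $x_{k+1}=\prox_{\alpha h}(x_k-\alpha g_k)$.
\end{enumerate}
The point $x_n$ starts the next epoch.

Both gradients in \eqref{est} are available by the end of $I_k$. This is clear in protocol (I). In protocol (II), a worker in $A_k$ receives $x_{k^-}$ during $I_k'$ and returns its gradient no later than its first ring in $I_k$. At that ring it receives $x_k$, and at its second ring it returns $\nabla f_i(x_k)$.

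Write $e_k=g_k-\nabla f(x_k)$ and $d_k=\|x_{k+1}-x_k\|$. We begin with the standard estimate for an inexact step.

\begin{lemma}\label{descent}
Under A0--A2,
\[
F(x_{k+1})\le F(x_k)-Ld_k^2+\frac{\|e_k\|^2}{2L},\qquad
\dist(0,\partial F(x_{k+1}))^2\le12L^2d_k^2+4\|e_k\|^2.
\]
\end{lemma}
\begin{proof}
The proximal step gives $2L(x_k-x_{k+1})-g_k\in\partial h(x_{k+1})$. Convexity of $h$ and smoothness of $f$ therefore imply
\[
F(x_{k+1})\le F(x_k)-\tfrac32Ld_k^2+\|e_k\|d_k.
\]
Young's inequality gives the first claim. Adding $\nabla f(x_{k+1})$ to the same subgradient gives an element of $\partial F(x_{k+1})$ of norm at most $3Ld_k+\|e_k\|$. Now use $(a+b)^2\le\frac43a^2+4b^2$.
\end{proof}

The waiting times are chosen to satisfy the following inequality.

\begin{lemma}\label{prob}
In both protocols, $\displaystyle\frac1N\sum_{j<J}4^j\,\frac{1-q_j}{q_j}\le1$.
\end{lemma}
\begin{proof}
For $w>0$ put $a=1/(e^w-1)$ and $b=(1+w)/(e^w-1-w)$. We bound the denominators below by single terms of the exponential series.

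In protocol (I), $1/q-1=2a+a^2\le5/w^2$. Each of the $J$ terms is then at most $1/J$.

In protocol (II), $1/q-1=a+b+ab$, where $a\le6/w^3$, $b\le30/w^3$ and $ab\le8/w^3$. The sum is at most $\frac{44}{343}\sum_{j\ge0}2^{-j/4}<1$.
\end{proof}

We can now show that the aggregation errors are controlled by the steps. In the next lemma, expectations are conditional on the history before the epoch.

\begin{lemma}\label{error}
Under A0--A3, for $1\le K\le n$,
\[
\sum_{k<K}\E\|e_k\|^2\le L^2\sum_{k<K}\E d_k^2.
\]
\end{lemma}
\begin{proof}
The initial wait ends at a stopping time. Measured from that time, the intervals $I_k$ and $I_k'$ are deterministic and pairwise disjoint. Hence $A_1,\dots,A_{n-1}$ are independent, and $A_k$ contains each index independently with probability $q_{\nu(k)}$.

The points $x_k,x_{k^-}$ and the error $e_{k^-}$ are functions of $x_0,A_1,\dots,A_{k-1}$. Given these, $e_k-e_{k^-}$ has mean zero. With $j=\nu(k)$, A1 gives
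\[
\E\|e_k\|^2\le\E\|e_{k^-}\|^2+\sigma_k,\qquad
\sigma_k:=\frac{1-q_j}{q_j}\,\frac{L^2}{N}\,2^j\sum_{l=k^-}^{k-1}\E d_l^2.
\]
Iterate this inequality down to $e_0=0$. The term $\sigma_k$ occurs exactly in the bounds for the $2^j$ indices $k,\dots,k+2^j-1$. For fixed $j$, the intervals $[k^-,k)$ with $\nu(k)=j$ are disjoint. Therefore
\[
\sum_{k<K}\E\|e_k\|^2\le\sum_{1\le k<K}2^{\nu(k)}\sigma_k
\le\frac{L^2}{N}\sum_{j<J}4^j\frac{1-q_j}{q_j}\sum_{l<K}\E d_l^2,
\]
and Lemma~\ref{prob} applies.
\end{proof}

\begin{lemma}\label{time}
Under A3, the expected time for the first $K$ proximal steps, counted across epochs, is at most $C(\ln N+\theta K)$.
\end{lemma}
\begin{proof}
The definitions give $\ln N\le n\theta\le C\ln N$, $J\le C\ln N$ and $\sum_{j<J}2^{-j}w_j\le C\theta$.

The maximum of $N$ independent unit exponentials has mean at most $1+\ln N$. So the initial wait of an epoch has mean at most $2(1+\ln N)$. The remaining time spent at $x_0$ is $\sum_{j<J}w_j\le Cn\theta$.

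For $k\ge1$, the time spent at $x_k$ is $\sum_{j\le\nu(k)}w_j\le3w_{\nu(k)}$. At most $K'2^{-j}$ integers $1\le k<K'$ have $\nu(k)=j$. Thus $K'\le n$ steps of an epoch take expected time at most $C(\ln N+\theta K')$. Sum over the $\lceil K/n\rceil$ epochs and use $\ln N\le n\theta$.
\end{proof}

From now on we number the iterates consecutively across epochs.

\begin{theorem}\label{upper}
Under A0--A3, paired PIAG has the following properties.
\begin{enumerate}
\item[(i)] For every $K\ge1$,
\[
\frac1K\sum_{k=1}^K\E\dist(0,\partial F(x_k))^2\le\frac{32L\Delta}{K}.
\]
If $0<\varepsilon^2\le L\Delta$, an $\varepsilon$-stationary point is obtained with probability at least $3/4$ by time $C(\ln N+\theta L\Delta/\varepsilon^2)$. The expected number of reports is
\begin{align*}
&O\bigl(N\ln N+\sqrt N(\ln N)^{3/2}L\Delta/\varepsilon^2\bigr)&&\text{in protocol (I)},\\
&O\bigl(N\ln N+N^{2/3}L\Delta/\varepsilon^2\bigr)&&\text{in protocol (II)}.
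\end{align*}
\item[(ii)] If A4 also holds, then for every $s\ge0$,
\[
\E F(x_{sn})-F^*\le\Bigl(1-\frac1{2+16L/(\mu n)}\Bigr)^s\Delta.
\]
An expected gap $\varepsilon\le\Delta/2$ is reached in expected time $O((\ln N+\theta L/\mu)\ln(\Delta/\varepsilon))$. Almost surely, $\{x_k\}$ converges R-linearly to a minimizer.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider $K\le n$ steps of one epoch, and put $S=\sum_{k<K}\E d_k^2$ and $D=F(x_0)-\E F(x_K)$. Lemmas~\ref{descent} and~\ref{error} give
\begin{equation}\label{epoch}
\frac L2S\le D,\qquad
\sum_{k=1}^K\E\dist(0,\partial F(x_k))^2\le16L^2S\le32LD.
\end{equation}
Summing over epochs proves the inequality in (i).

Take $K=\lceil256L\Delta/\varepsilon^2\rceil$ and return a uniformly chosen iterate among $x_1,\dots,x_K$. By Markov's inequality, it fails to be $\varepsilon$-stationary with probability at most $1/8$. The running time exceeds eight times the bound of Lemma~\ref{time} with probability at most $1/8$. Multiplying the expected time by $N$ gives the report counts.

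For (ii), take $K=n$ in \eqref{epoch}. For every $1\le k\le n$, Lemmas~\ref{descent} and~\ref{error} give
\[
\E F(x_n)\le\E F(x_k)+LS/2\le\E F(x_k)+D.
\]
Averaging over $k$ and using A4 and \eqref{epoch}, we obtain
\[
\E F(x_n)-F^*\le\Bigl(1+\frac{16L}{\mu n}\Bigr)\bigl(F(x_0)-\E F(x_n)\bigr).
\]
Rearranging gives the contraction. Each epoch takes expected time at most $C\ln N\le Cn\theta$, which gives the time bound.

Let $\rho<1$ be the contraction factor. By \eqref{epoch}, the sum $S_s$ of squared steps in epoch $s\ge0$ satisfies $\E S_s\le2\rho^s\Delta/L$. For $\rho<\rho'<1$, it follows that $\sum_s S_s/(\rho')^s<\infty$ almost surely. Hence the iterates converge R-linearly. Likewise $F(x_{sn})\to F^*$ almost surely, so the limit is a minimizer because $F$ is closed.
\end{proof}

In protocol (I) this is optimal up to logarithms. Indeed, \cite[Theorem 3.1]{ptj} states the following for $N$ above an absolute threshold, $\varepsilon^2\le cL\Delta$ and any sufficiently small fixed failure probability. Every randomized method, even one that chooses its components, needs $\Omega(N+\sqrt N L\Delta/\varepsilon^2)$ evaluations on some problem with $h=0$ and $(L/N)$-smooth components. We turn to protocol (II).

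\section{Lower Bound Analysis}

A \emph{server method} starts from $x_0=0$. At any time it may give any point $x$ to any idle worker $i$, which starts a \emph{job}. After an independent exponential time of mean one, the job is \emph{delivered}: the master learns $f_i(x)$ and $\nabla f_i(x)$, and the worker becomes idle. Running jobs cannot be cancelled.

The master's decisions, including its output at a deadline $T$, may depend measurably on the time, its observations and private randomness. This class contains every method in protocol (II), as well as methods that leave workers idle, such as synchronous FBS.

In the hard problem, coordinates $z_1,\dots,z_K$ must be raised in order. The direction of $z_t$ is revealed only at points aligned with a hidden vector $u_t$. Each worker reports $u_t$ together with a large mask, and the masks cancel in the sum.

\paragraph{The construction.}
Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$ and $\psi'\le2$. Put
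\[
\chi(u)=1-\psi(|u|),\qquad \phi(u)=u\chi(u),\qquad \Theta(u)=\tfrac1{16}\psi(4u+\tfrac12).
\]
Then $0\le\Theta'\le1/2$. Also $\Theta=0$ for $u\le1/8$, and $\Theta=1/16$ for $u\ge3/8$.

Let $R_0=N$ and $R_s=2^{3\nu(s)/4}$ for $s\ge1$. For an integer $K\ge1$ we have $\sum_{s=1}^KR_s\le K\sum_{j\ge0}2^{-j/4}\le7K$. For $z,y\in\R^K$, define
\[
\gamma_t(z)=\chi\Bigl(1+\sum_{1\le s<t}(3R_s+1-z_s)_+^2\Bigr),\qquad
G(z,y)=\sum_{t=1}^K\gamma_t(z)\chi(z_t)\bigl(y_t+\Theta(y_t)z_t\bigr).
\]
If $\gamma_t(z)\ne0$, then $z_s>3R_s\ge3$ for all $s<t$. Since $\chi(z_t)=0$ for $|z_t|\ge2$, the summands of $G$ have disjoint closed supports. On the support of $\gamma_t$, the sum inside $\chi$ is at most $1$ and has gradient of norm at most $2$. That gradient is $2$-Lipschitz everywhere. Consequently, for $\|y\|\le4$, an absolute constant $C_0$ bounds $|G|$, $\|\nabla G\|$ and the Lipschitz constant of $\nabla G$.

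Put $M=C_0+2$. Define $b_s$ by $b_s(0)=0$ and
\[
b_s'=\begin{cases}
0&\text{on }[-\frac12,\frac12]\cup[3R_s+2,\infty),\\
-M&\text{on }(-\infty,-1]\cup[1,3R_s+1],
\end{cases}
\]
with linear interpolation on the remaining intervals. Then $b_s$ is $2M$-smooth and $b_s\ge-5MR_s$.

To handle unbounded queries, fix a smooth concave nondecreasing $\omega$ on $[0,\infty)$ with $\omega(u)=u$ on $[0,1]$ and $\omega=2$ on $[3,\infty)$. Put $m(u)=\omega(u)/u$, with $m(0)=1$, and $\rho_r(x)=m(\|x\|/r)x$. The function $m$ is positive and nonincreasing. The map $\rho_r$ is the identity on the ball of radius $r$, and
\[
\|\rho_r\|\le2r,\qquad\|D\rho_r\|\le1,\qquad\|D^2\rho_r\|\le C/r.
\]

The variable is $x=(p,a)\in\R^d\times\R^d$. Let $V$ have orthonormal columns $v_1,\dots,v_K$. Let $U$ have orthonormal columns $u_1,\dots,u_K$ and $\xi_{j,s}$, for $1\le j\le\lfloor N/2\rfloor$ and $0\le s\le K$. Set
\[
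z_s=\langle v_s,\rho_B(p)\rangle,\qquad y_t=\langle u_t,\rho_2(a)\rangle,\qquad \eta_{j,s}=\langle\xi_{j,s},\rho_B(a)\rangle,
\]
and define
\[
\Phi(x)=\sum_{s=1}^Kb_s(z_s)-G(z,y)+\frac\lambda2\|p\|^2+\frac12\|a\|^2,\qquad
\Xi_j(x)=\sum_{s=0}^KR_s^2\,\psi_s\,\phi(\eta_{j,s}/R_s).
\]
Here $\psi_0=1$ and $\psi_s=\psi(z_s/R_s)$ for $s\ge1$.

To fix $\lambda$ and $B$, let $\Gamma=\Gamma(N,K)$ bound the gradients of $\sum_sb_s-G$ and of each $\Xi_j$, viewed as functions of $(z,y,\eta)$ with $\|y\|\le4$. Take
\[
\lambda=\frac1{100\max_{1\le s\le K}(3R_s+1)}\le\frac1{400},\qquad B=\frac{\Gamma+1}{\lambda}.
\]
Up to a final rescaling, the two workers of the $j$th \emph{pair} hold $\Phi+\Xi_j$ and $\Phi-\Xi_j$. If $N$ is odd, the last worker holds the zero function.

\begin{lemma}\label{hard}
There is an absolute constant $C_1$ such that:
\begin{enumerate}
\item[(i)] each $\Phi\pm\Xi_j$ is $C_1$-smooth, and $\Phi(0)-\inf\Phi\le C_1K$;
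\item[(ii)] $\|\nabla\Phi(x)\|\ge1/20$ whenever $|z_K|\le1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
As a function of $(z,\eta)$, $\Xi_j$ has a block diagonal Hessian whose blocks are bounded by $C$. The functions $b_s$ and $G$ were treated above. Composing with $\rho_B$ adds at most $C\Gamma/B\le C$ to the smoothness constant, and composing with $\rho_2$ adds at most $CC_0$. Finally, $\Phi(0)=0$ and $\Phi\ge-35MK-C_0$. This proves (i).

For (ii), suppose that $\|\nabla\Phi(x)\|<1/20$. If $\|p\|>B$, then $\|\nabla_p\Phi\|\ge\lambda B-\Gamma=1$. Hence $\|p\|\le B$, and the derivative of $\Phi$ along $v_s$ is
\begin{equation}\label{dz}
b_s'(z_s)-\partial_{z_s}G+\lambda z_s.
\end{equation}
If $z_s\le-1$ or $1\le z_s\le3R_s+1$, this is at most $-M+C_0+1/100<-1$. So every $z_s$ satisfies $|z_s|<1$ or $z_s>3R_s+1$.

Let $t$ be the first index with $|z_t|<1$. Near $x$ we have $G=y_t+\Theta(y_t)z_t$, and therefore
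\[
\nabla_a\Phi=a-\beta D\rho_2(a)u_t,\qquad\beta=1+\Theta'(y_t)z_t\in[\tfrac12,\tfrac32].
\]
It follows that $\|a\|<2$. Then $D\rho_2(a)=I$, and $y_t>1/2-1/20>3/8$. Expression \eqref{dz} with $s=t$ is now at most $-1/16+1/400<-1/20$, a contradiction.
\end{proof}

We draw $U$ and $V$ independently and uniformly. The next lemma limits what a method can learn about them. It uses the conditioning argument familiar from matrix-vector query bounds; see \cite{simchowitz}.

\begin{lemma}\label{haar}
Let $U\in\R^{d\times D}$ be uniform among matrices with orthonormal columns. A process performs at most $Q$ operations. Each operation either chooses $q\in\R^d$ and observes $U^\top q$, or chooses $c\in\R^D$ and observes $Uc$. Choices may depend on earlier observations and on randomness independent of $U$.

Fix $D$, $Q$ and $\delta>0$. With probability tending to one as $d\to\infty$, uniformly over processes, every chosen $q$ satisfies
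\[
\dist(U^\top q,\mathcal C)\le\delta\|q\|,
\]
where $\mathcal C$ is the span of the vectors $c$ chosen before $q$.
\end{lemma}
\begin{proof}
View $U$ as the first $D$ columns of a Haar orthogonal matrix $O$. Let $P$ be the projection onto $\R^D\subset\R^d$, and reveal $O^\top q$ in place of $U^\top q$.

Let $E$ be the span of the vectors $c$ and $O^\top q$ seen so far. The observations determine $E$ and the restriction of $O$ to $E$. By induction and orthogonal invariance, $O$ is conditionally uniform among isometries from $E^\perp$ to $(OE)^\perp$.

A query $q\notin OE$ therefore enlarges $E$ by a unit vector $r$ that is conditionally uniform in $E^\perp$. In particular, $\E\|Pr\|^2\le D/(d-Q)$. These vectors $r$ are orthonormal. If $\mathcal R$ is their span, then $E=\mathcal C+\mathcal R$ at every step.

Put $\delta_0=\delta/(1+\delta)$. By Markov's inequality, $\sum_r\|Pr\|^2\le\delta_0^2$ with probability tending to one. On this event, $\|Pr\|\le\delta_0\|r\|$ for all $r\in\mathcal R$. After a query, write $O^\top q=c+r$ with $c\in\mathcal C$ and $r\in\mathcal R$. Then $\|q\|\ge\|(I-P)r\|\ge(1-\delta_0)\|r\|$, so
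\[
\dist(U^\top q,\mathcal C)\le\|Pr\|\le\delta\|q\|.\qedhere
\]
\end{proof}

The gradient of $\Phi\pm\Xi_j$ at $(p,a)$ has the form $(Vc'+\beta'p,\;Uc+\beta a)$. The function value, the scalars $\beta,\beta'$ and the vectors $c,c'$ are determined by $x$, $V^\top p$ and $U^\top a$. The vector $c'$ is a multiple of the gradient with respect to $z$. Indexing $c$ by the columns of $U$, its only possible nonzero entries are
\begin{equation}\label{coef}
c[u_t]=-m(\|a\|/2)\,\partial_{y_t}G,\qquad
c[\xi_{j,s}]=\pm m(\|a\|/B)\,R_s\psi_s\,\phi'(\eta_{j,s}/R_s).
\end{equation}

Thus a run can be simulated by the operations of Lemma~\ref{haar}. We observe $V^\top p$ and $U^\top a$ when a job starts, and $Vc'$ and $Uc$ when it is delivered. The output is treated as one more query. Let $\mathcal E$ be the event that the conclusion of Lemma~\ref{haar} holds up to time $T$ for both matrices, with $\delta=1/(100B)$.

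The expected number of jobs started by time $T$ is at most $N(1+T)$. Stop the simulation after $\lceil20N(1+T)\rceil$ jobs, and apply Lemma~\ref{haar} to each matrix, treating the other as independent randomness. For $d$ large enough, depending only on $N,K,T$, we obtain $\Pr(\mathcal E)\ge0.9$.

\paragraph{Stages.}
Put $w=N^{-1/3}$. We divide time into stages $1,2,\dots$, considering only the jobs of paired workers. The \emph{label} of a job is the stage in which it starts. During stage $t$, a job is \emph{quick} if it has label $t$ and has already been delivered.

For a quick job, let $\ell$ be the largest label among the other delivered jobs of its pair, with $\ell=0$ if there are none. Its \emph{weight} is
\[
\Bigl(\sum_{s=\ell}^{t-1}R_s^2\Bigr)^{-1}\ \text{ if }\ell<t,\qquad 1\ \text{ if }\ell=t.
\]
Let $W$ be the total weight of the quick jobs, updated at each delivery. The stage ends as soon as $W>1/2500$ or it has lasted for time $w$. A job started at that instant belongs to the next stage.

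\begin{lemma}\label{hide}
On $\mathcal E$, if the stage at time $T$ is at most $K$, then the output satisfies $|z_K|\le1/2$.
\end{lemma}
\begin{proof}
We prove two statements for jobs in order of their starting times. For a job of pair $j$ with label $t\le K$:
\begin{enumerate}
\item[(a)] $c'$ is supported on $s<t$, and $c$ is supported on $u_1,\dots,u_t$ and the $\xi_{j,s}$ with $s<t$.
\item[(b)] If $s<t$ and no job of pair $j$ delivered before its start has label greater than $s$, then $|c[\xi_{j,s}]|\ge R_s|c[u_t]|$.
\end{enumerate}

Consider a query made in stage $t$. By (a), all delivered vectors $c'$ vanish at $s\ge t$. Hence $\mathcal E$ gives
\begin{equation}\label{smallz}
|z_s|\le2B\delta=1/50\qquad(s\ge t).
\end{equation}

Next we bound $y_t$. Among delivered jobs, only quick ones can have $c[u_t]\ne0$. Since $W\le1/2500$, no pair has two quick jobs. For a quick job, the coordinates $\xi_{j,s}$ with $\ell\le s<t$ occur in no other delivered vector, by (a). By (b), its squared norm on those coordinates is at least $c[u_t]^2$ divided by its weight.

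Let $\bar c=\sum_k\beta_kc_k$ be any combination of the delivered vectors, and write $W_k$ for the weights. The Cauchy--Schwarz inequality gives
\[
\bar c[u_t]^2\le W\sum_{k\text{ quick}}\frac{\beta_k^2\,c_k[u_t]^2}{W_k}\le W\|\bar c\|^2.
\]
Apply this to the projection of $U^\top a$ onto the span of the delivered vectors. Since $\|\rho_2(a)\|\le4$, on $\mathcal E$ we get
\[
|y_t|\le4(1/50+\delta)<1/8.
\]

Together with \eqref{smallz}, this shows that near the query the summands of $G$ beyond $t$ vanish, and summand $t$ equals $\gamma_t(z)y_t$. Also $b_s'$ and $\psi_s$ vanish nearby for $s\ge t$. This proves (a).

For (b), suppose that $c[u_t]\ne0$. Then $\gamma_t(z)\ne0$, so $\psi_s=1$ for all $s<t$. Under the hypothesis of (b), no delivered vector involves $\xi_{j,s}$. Thus $|\eta_{j,s}|\le1/50$ on $\mathcal E$, and $\phi'(\eta_{j,s}/R_s)=1$. Since $m$ is nonincreasing and $B\ge2$, \eqref{coef} yields
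\[
|c[\xi_{j,s}]|=R_s\,m(\|a\|/B)\ge R_s\,m(\|a\|/2)\ge R_s|c[u_t]|.
\]
The induction is complete, and \eqref{smallz} applies to the output.
\end{proof}

A stage can end early only if the same pair completes jobs in close succession. The next lemma shows that this is rare, however the jobs are scheduled.

\begin{lemma}\label{count}
For an absolute constant $C_2$, the expected number of stages completed by time $T$ is at most $C_2N^{1/3}(1+T)$.
\end{lemma}
\begin{proof}
At most $T/w$ completed stages last for time $w$. The number of the others is at most $2500$ times the sum of the weights at the ends of completed stages. We bound this sum.

Number the jobs of each pair in order of their starts, breaking ties by worker index. Their durations may be drawn in this order from an independent sequence $D_1,D_2,\dots$ of unit exponentials.

Consider job $k$ of a pair, quick at the end of stage $t$. Then $D_k\le w$. If $\ell=0$, its weight is at most $R_0^{-2}=N^{-2}$. This happens at most once per pair, so these jobs contribute at most $1$ in total.

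Otherwise, choose another delivered job $k'$ of the pair: the first after $k$ if there is one, and the last before $k$ if not. Its label is $\ell$. At most two jobs of the pair are running, so $|k-k'|\le3$. With $r=t-\ell$, we have $D_{k'}\le(r+1)w$.

Any $r\ge1$ consecutive positive integers include a multiple of $2^{\lfloor\log_2r\rfloor}\ge(r+1)/2$. For that multiple $s$, we have $R_s^2\ge((r+1)/2)^{3/2}$. Including the case $r=0$, the weight is therefore at most
\[
3(r+1)^{-3/2}\le3\cdot\mathbf 1_{\{D_k\le w\}}\min\{1,(w/D_{k'})^{3/2}\}.
\]
For fixed $k\ne k'$, the right side has mean at most
\[
3w\Bigl(w+\int_w^\infty(w/u)^{3/2}\,du\Bigr)=9w^2.
\]

It contributes only if job $\min\{k,k'\}$ starts by time $T$, and that event is independent of $(D_k,D_{k'})$. Each value of the minimum occurs for at most six ordered pairs $(k,k')$. The expected number of completed stages is thus at most
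\[
T/w+2500\bigl(1+54w^2N(1+T)\bigr).
\]
Substitute $w=N^{-1/3}$.
\end{proof}

\begin{theorem}\label{lower}
Let $N\ge2$, $L,\Delta>0$ and $0<\varepsilon^2\le L\Delta$. Consider problems \eqref{model} with $h=0$, $(L/N)$-smooth components and $F(0)-F^*\le\Delta$. Suppose that, in every dimension and on every such problem, a server method outputs an $\varepsilon$-stationary point by time $T$ with probability at least $3/4$. Then
\[
T\ge c\Bigl(\ln N+\frac{L\Delta}{N^{1/3}\varepsilon^2}\Bigr).
\]
Paired PIAG in protocol (II) attains this bound up to an absolute constant.
\end{theorem}
\begin{proof}
Take $K=\lceil10C_2N^{1/3}(1+T)\rceil$. By Lemma~\ref{count} and Markov's inequality, the stage at time $T$ is at most $K$ with probability at least $0.9$. By Lemmas~\ref{hard} and~\ref{hide}, the output satisfies $\|\nabla\Phi\|\ge1/20$ with probability at least $0.8$. The same bound then holds for some fixed $U,V$.

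Give the paired workers the rescaled components
\[
f_i(x)=\frac{L\sigma^2}{C_1N}(\Phi\pm\Xi_j)(x/\sigma),\qquad\sigma^2=\frac{\Delta}{LK}.
\]
A known rescaling does not affect the preceding argument. These components are $(L/N)$-smooth, and $F(0)-F^*\le\Delta$. At least $2N/3$ workers are paired, so with probability at least $0.8$ the output satisfies $\|\nabla F\|\ge L\sigma/(30C_1)$. Hence $\varepsilon^2\ge cL\Delta/K$, that is,
\begin{equation}\label{mainlower}
1+T\ge cN^{-1/3}L\Delta/\varepsilon^2.
\end{equation}

It remains to show that $T>\frac14\ln N$. In dimension one, take
\[
f_i(x)=\frac L{2N}x^2+\beta_ix,\qquad
\beta_i=\frac{\varsigma\sqrt{2L\Delta}}N+H(\zeta_i-\bar\zeta).
\]
Here $\varsigma$ is a uniform sign, the $\zeta_i$ are independent standard Gaussians, and $\bar\zeta$ is their mean. Then $F(0)-F^*=\Delta$, and no point is $\varepsilon$-stationary for both signs.

Given either sign, any $N-1$ of the $\beta_i$ have a nondegenerate Gaussian law. The total variation distance between the two laws tends to zero as $H\to\infty$.

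Suppose that $T\le\frac14\ln N$, and draw the duration of each worker's first job in advance. One of these durations exceeds $T$ with probability at least $1-\exp(-N^{3/4})\ge0.8$. In that case the corresponding $\beta_i$ is never observed. The success probability is therefore at most $0.6+o(1)$ as $H\to\infty$, a contradiction.

Thus $T>\frac14\ln N>1/6$, so $1+T\le7T$. Combining this with \eqref{mainlower} proves the lower bound. The last assertion is Theorem~\ref{upper}(i).
\end{proof}

The restriction on cancellation is necessary. If the master may restart every job whenever the iterate changes, memorylessness turns the parameter server into protocol (I). Theorem~\ref{upper} then gives the coefficient $N^{-1/2}(\ln N)^{3/2}$ in place of $N^{-1/3}$.

\section{Conclusion}

Under Poisson arrivals, the reports used by PIAG support a polynomial improvement over FBS on nonconvex problems. In the incremental protocol, they give the optimal factor $\sqrt N$ up to logarithms. In the parameter-server protocol, they give the factor $N^{2/3}$, and the resulting time is optimal in high dimension when jobs cannot be cancelled.

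Three limits remain. We do not know whether the factor $(\ln N)^{3/2}$ can be removed in the incremental protocol. The parameter-server gain uses the occasional very short jobs of the exponential law, and we make no claim for other laws. Finally, our linear rate needs the global condition A4. Obtaining it under the local error bound of \cite{pzz}, which allows convergence to saddle points, is left open.

\end{document}
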